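\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\QED}{\quad\rule{4pt}{8pt}\par\medskip}
\newcommand{\proof}{\par\noindent{\bf Proof\/: }}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Cn}{\mathcal{C}n}
\newcommand{\Mod}{\mathrm{Mod}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\wh}{\widehat}
\newcommand{\ov}{\overline}

\title{Expansion without definable unions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\parindent0.0cm
\parskip4pt
\maketitle

\begin{abstract}
Lehmann matched the Expansion property of choice functions with a property
(E) of nonmonotonic consequence operations. He assumed that the union of two
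definable sets of models is definable, and asked whether this is necessary.
It is not. For definability-preserving choice functions that satisfy
Contraction, Coherence, Local Monotonicity at definable sets, and his closure
condition or a weak form of it, Expansion corresponds exactly to (E).
If Local Monotonicity is required of all sets, (E) is no longer sufficient.
We characterize, for arbitrary languages, the operations obtained in that
case: by inductive conditions when the closure condition is weakened or
dropped, and by a condition on a generating set of theories when it is kept.
Finally, the compactness-free completeness theorem that Lehmann proposed for
languages with a disjunction is refuted, and the missing condition is
identified.
\end{abstract}

\section{Introduction}

In~\cite{LehSem}, Lehmann related three properties of choice functions,
Contraction, Coherence and Local Monotonicity, to five properties of
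nonmonotonic consequence operations. In~\cite{LehExp} he added
\[
{\bf Expansion}\qquad f(X)\cap f(Y)\subseteq f(X\cup Y)
\]
on the semantic side. To describe its logical counterpart, put
\[
\Cn(A)=\bigcap_{F\supseteq A}\cC(F),\qquad A\sqcup B=\Cn(A)\cap\Cn(B),
\]
and let a comma in an argument of $\cC$ stand for a union. The counterpart is
\[
{\bf (E)}\qquad \cC(A\sqcup B)\subseteq\cC(\cC(A),\cC(B)).
\]
This is a connective-free form of a condition that Satoh~\cite{Satoh} and
Freund~\cite{Freund} associated with injective preferential models.
Lindstr\"om~\cite{Lind} studies the analogous correspondence over a given
monotonic logic.

The soundness theorem of~\cite{LehExp} (Theorem~2 there) has two side
hypotheses: unions of two definable sets are definable, and $f$ satisfies the
condition called Closure below. Two questions are left open in that paper.
Can the first hypothesis be removed? Does the completeness theorem (Theorem~1
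there) extend, without compactness, to languages with a disjunction?
We answer the first question positively and the second negatively. We also
determine what Expansion amounts to when the second hypothesis is weakened or
removed.

The notation is that of~\cite{LehExp}. The language $\cL$ is an arbitrary set
of formulas. Given a set $\cM$ of models and a satisfaction relation
$\models$, we write $\wh A$ or $\Mod(A)$ for the set of models of
$A\subseteq\cL$. Such sets are {\em definable}. We write $\ov X$ for the set of
formulas true throughout $X\subseteq\cM$, $\ov m$ for $\ov{\{m\}}$, and
$\cl(X)$ for $\Mod(\ov X)$. A {\em structure} is a triple $(\cM,\models,f)$ in
which $f:2^{\cM}\to2^{\cM}$ maps definable sets to definable sets and
satisfies, for all $X,Y$,
\[
\begin{array}{ll}
{\bf Contraction} & f(X)\subseteq X,\\
{\bf Coherence} & X\subseteq Y\ \Rightarrow\ X\cap f(Y)\subseteq f(X).
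\end{array}
\]
It {\em defines} the operation $\cC(A)=\ov{f(\wh A)}$. Preservation of
definability, a notion due to Schlechta~\cite{Sch}, gives
\begin{equation}\label{eq:dp}
f(\wh A)=\Mod(\cC(A)).
\end{equation}
The further semantic properties to be considered are
\[
\begin{array}{ll}
{\bf Local\ Monotonicity} & f(Y)\subseteq X\subseteq Y\ \Rightarrow\
f(X)\subseteq f(Y),\\
{\bf Closure} & f(X)\subseteq f(\cl(X)).
\end{array}
\]
By Coherence, the conclusion of Local Monotonicity is equivalent to
$f(X)=f(Y)$. We call Local Monotonicity {\em full} if it holds for all $Y$,
and {\em restricted} if it is required only for definable $Y$. The statements
of~\cite{LehExp} do not draw this distinction, but we shall see that it
matters. {\bf Weak Closure} is Closure for those $X$ that are unions of two
definable sets. Each of Lehmann's two side hypotheses implies Weak Closure on
its own.

The {\em five properties} of an operation $\cC:2^{\cL}\to2^{\cL}$ are
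\[
\begin{array}{ll}
{\bf Inclusion} & A\subseteq\cC(A),\\
{\bf Idempotence} & \cC(\cC(A))=\cC(A),\\
{\bf Cautious\ Monotonicity} & A\subseteq B\subseteq\cC(A)\Rightarrow
\cC(A)\subseteq\cC(B),\\
{\bf Conditional\ Monotonicity} & \cC(A,B)\subseteq\cC(\cC(A),B),\\
{\bf Threshold\ Monotonicity} & \cC(A)\subseteq B\subseteq F\Rightarrow
\cC(B)\subseteq\cC(F).
\end{array}
\]
They imply Cumulativity: $A\subseteq B\subseteq\cC(A)$ implies
$\cC(B)=\cC(A)$ \cite[Lemma~1]{LehSem}. The table shows what must be added to
them to characterize the operations defined by structures with Expansion.
Properties (G), (L) and (F) will be defined when they are needed.
\begin{center}
\begin{tabular}{l|l|l}
 & \multicolumn{2}{c}{Local Monotonicity}\\
 & restricted & full\\ \hline
Closure & (E), Theorem~\ref{th:E} & (E) and (L), Theorem~\ref{th:L}\\
Weak Closure & (E), Theorem~\ref{th:E} & (E) and (G), Theorem~\ref{th:G}\\
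neither & nothing, Theorem~\ref{th:void} & (F), Theorem~\ref{th:F}
\end{tabular}
\end{center}
None of these characterizations assumes definable unions, connectives or
compactness.

Two other lines of work are close to ours. Gabbay and Schlechta~\cite{GS}
showed that Cumulativity splits into infinitely many conditions when unions
are not available. The chain argument we use for Theorem~\ref{th:fin} is of
the kind they study. Beklemishev~\cite{Bek}, following work of Esakia and of
Danilov and Koshevoy, identifies the choice functions that satisfy
Contraction, Coherence and full Local Monotonicity with the isolated-point
operators of scattered pretopologies. That result is about choice functions
and does not characterize the operations they define. We do not use it, but
the ranks below are modelled on the Cantor--Bendixson rank of a scattered
space.

\bigskip
We first collect some elementary facts, implicit in~\cite{LehSem,LehExp}.
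A {\em theory} is a set $T$ with $\cC(T)=T$. A {\em base} is a set $\cB$ of
theories such that every theory is an intersection of members of $\cB$. The
empty intersection is $\cL$.

\begin{lemma}\label{le:basic}
Let $\cC$ have the five properties.
\begin{enumerate}
\item[(a)] $\Cn(A)$ is the intersection of the theories that include $A$, and
$\cC(\Cn(A))=\cC(A)$.
\item[(b)] If $B$ includes a theory, then $\cC(B)=\Cn(B)$.
\item[(c)] If $T$ is a theory, $A\subseteq B\subseteq T$ and
$\cC(A)\subseteq T$, then $\cC(B)\subseteq T$.
\item[(d)] (E) holds iff, for all $A,B$, every theory that includes $\cC(A)$
and $\cC(B)$ includes $\cC(A\sqcup B)$.
\item[(e)] If the sets $\ov m$, $m\in\cM$, form a base, then
$\ov{\wh A}=\Cn(A)$.
\end{enumerate}
\end{lemma}
\proof
The sets $\cC(F)$, $F\supseteq A$, are exactly the theories that include $A$.
Since $A\subseteq\Cn(A)\subseteq\cC(A)$, Cumulativity completes (a).
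Threshold Monotonicity gives (b). For (c), Conditional and Threshold
Monotonicity give
$\cC(B)=\cC(A,B)\subseteq\cC(\cC(A),B)\subseteq\cC(T)=T$.
Part (d) follows from (a) and (b). For (e), each theory that includes $A$ is
an intersection of sets $\ov m$ with $m\in\wh A$, and each such $\ov m$ is a
theory that includes $A$.
\QED

Completeness for restricted Local Monotonicity is obtained by Lehmann's
construction, which we need over an arbitrary base. Let $\cC$ have the five
properties and (E), and let $\cB$ be a base, for instance the set of all
theories. Take $\cM=\cB$, let $T\models a$ mean $a\in T$, and put
\begin{equation}\label{eq:can}
f(X)=\{T\in X:\cC(\ov X)\subseteq T\}.
\end{equation}
By Lemma~\ref{le:basic}(a,e), $f(\wh A)=\Mod(\cC(A))$ and
$\ov{f(\wh A)}=\cC(A)$. Contraction and Closure are immediate. Coherence
follows from (c). Expansion follows from (d), because
$\ov{X\cup Y}=\ov X\sqcup\ov Y$. If $f(\wh A)\subseteq X\subseteq\wh A$, then
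$A\subseteq\ov X\subseteq\cC(A)$, so $\cC(\ov X)=\cC(A)$ and
$f(X)\subseteq f(\wh A)$. This is restricted Local Monotonicity.

For soundness, let $\cC$ be defined by a structure. We recall why the five
properties hold~\cite{LehSem}. Contraction gives Inclusion. If
$\cC(A)\subseteq B$, then $\wh B\subseteq f(\wh A)\subseteq\wh A$, and
Coherence gives $f(\wh B)=\wh B$. Thus
\begin{equation}\label{eq:above}
\cC(A)\subseteq B\ \Rightarrow\ \cC(B)=\ov{\wh B},
\end{equation}
which yields Threshold Monotonicity. Conditional Monotonicity follows from
$\Mod(\cC(A)\cup B)=f(\wh A)\cap\wh B\subseteq f(\wh A\cap\wh B)$.
If $A\subseteq B\subseteq\cC(A)$, then
$f(\wh A)\subseteq\wh B\subseteq\wh A$, so restricted Local Monotonicity gives
$\cC(B)=\cC(A)$. This yields Idempotence and Cautious Monotonicity.
We note for later use that, by~(\ref{eq:above}), $\ov m$ is a theory whenever
$m\in f(\wh A)$. Since $T=\ov{f(\wh T)}$ for every theory $T$,
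\begin{equation}\label{eq:base}
\{\ov m: m\in f(\wh A)\mbox{ for some }A\}\ \mbox{ is a base.}
\end{equation}

Assume now Expansion and Weak Closure. In~\cite{LehExp}, definable unions
serve to prove a Distributivity lemma. An application of Coherence makes that
lemma unnecessary. Put $D=A\sqcup B$ and
\[
W=\Mod(\cC(A)\cup\cC(B))=f(\wh A)\cap f(\wh B).
\]
By Expansion and Weak Closure, $W\subseteq f(\cl(\wh A\cup\wh B))$.
By Contraction, $\ov{\wh A}\subseteq\cC(F)$ for every $F\supseteq A$, and
likewise for $B$. Hence $\ov{\wh A\cup\wh B}\subseteq D\subseteq\cC(A)$, and so
\[
W\subseteq\wh D\subseteq\cl(\wh A\cup\wh B).
\]
Coherence gives $W\subseteq f(\wh D)$. Therefore
\[
\cC(D)\subseteq\ov W\subseteq\ov{f(W)}=\cC(\cC(A),\cC(B)),
\]
which is (E). Expansion was applied only to definable sets, and Local
Monotonicity was not used. This settles Lehmann's first question.

\begin{theorem}\label{th:E}
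Every structure that satisfies Expansion and Weak Closure defines an operation
that satisfies (E). Moreover, the following are equivalent for any $\cC$:
\begin{enumerate}
\item $\cC$ has the five properties and (E);
\item $\cC$ is defined by a structure that satisfies restricted Local
Monotonicity, Expansion and Closure;
\item $\cC$ is defined by a structure that satisfies restricted Local
Monotonicity, Expansion and Weak Closure.
\end{enumerate}
\end{theorem}

Weak Closure cannot be omitted. Let $\cL=\{p,q,r\}$ and take four models
$qr$, $pr$, $pq$, $p$, each named by the formulas it satisfies. Let $f(X)$ be
$X\setminus\{qr\}$ if the model $p$ is in $X$, and $X$ otherwise. This $f$
selects the minimal elements of a finite partial order, so it satisfies
Contraction, Coherence, full Local Monotonicity and Expansion. It maps $\cM$
to $\wh{\{p\}}$ and fixes all other definable sets. We find $\cC(q)=\{q\}$ and
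$\cC(r)=\{r\}$, so $\{q\}\sqcup\{r\}=\emptyset$. But $\cC(\emptyset)=\{p\}$ is
not included in $\cC(q,r)=\{q,r\}$, so (E) fails.

With restricted Local Monotonicity and no closure condition, Expansion has in
fact no logical content. Let $\cC$ have the five properties. Take as models all
$\Cn$-closed sets, with membership as satisfaction, and put
\[
f(X)=\{T\in X:\cC(S\cap T)\subseteq T\mbox{ for all }S\in X\}.
\]
Contraction, Coherence and Expansion are clear. If $T\in f(\wh A)$, the choice
$S=\Cn(A)$ shows that $\cC(A)\subseteq T$. Conversely, a model
$T\supseteq\cC(A)$ is a theory by Lemma~\ref{le:basic}(b), and lies in
$f(\wh A)$ by (c). So~(\ref{eq:dp}) holds. As $\cC(A)$ is itself a model, the
structure defines $\cC$. Finally, let $f(\wh A)\subseteq X\subseteq\wh A$ and
$T\in f(X)$. Then $S=\cC(A)$ is in $X$, and Cumulativity gives
$\cC(A)=\cC(S\cap T)\subseteq T$, that is, $T\in f(\wh A)$.

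\begin{theorem}\label{th:void}
An operation is defined by a structure that satisfies restricted Local
Monotonicity and Expansion iff it has the five properties.
\end{theorem}

\bigskip
We come to full Local Monotonicity. Here the five properties and (E) are not
sufficient. Let $\cL=\{a,b,c,d\}$, with four models $ab$, $bc$, $ca$, $d$. Put
\[
U_{ab}=\wh{\{a\}},\quad U_{bc}=\wh{\{b\}},\quad U_{ca}=\wh{\{c\}},\quad
U_d=\cM,
\]
and $f(X)=\{m\in X:X\subseteq U_m\}$. The definable sets are the $U_m$, the
singletons and $\emptyset$. Moreover $f(X)=\{m\}$ whenever
$m\in X\subseteq U_m$. So this structure satisfies condition~2 of
Theorem~\ref{th:E}, and its operation has the five properties and (E). We have
\[
\cC(a)=\{a,b\},\qquad\cC(b)=\{b,c\},\qquad\cC(c)=\{c,a\}.
\]
Consider any structure that defines $\cC$, and let $U$ be the set of its models
that satisfy at least one of $a,b,c$. By Coherence, a member of $f(U)$ that
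satisfies $a$ satisfies $b$, and so on around the cycle. Thus every member of
$f(U)$ satisfies all three formulas. Full Local Monotonicity would give
$\cC(a)=\ov{f(U)}=\cC(b)$, which is false. The obstruction is the rule Loop
of~\cite{KLM}. It follows that Theorem~1 of~\cite{LehExp} must be read with
Local Monotonicity restricted to definable sets.

To state the missing condition, let $\cC$ have the five properties and (E).
Say that a theory $T$ {\em resists} a set of formulas $A$ if
\[
\cC(A\sqcup T)\subseteq T.
\]
Informally, $T$ is still among the best when the situations described by $A$
compete with it. Say that $T$ {\em escapes} $A$ if it resists $A$ and does not
include $A$.

\begin{lemma}\label{le:resist}
Let $T$ be a theory.
\begin{enumerate}
\item[(a)] If $A\subseteq T$, then $T$ resists $A$ iff $\cC(A)\subseteq T$.
\item[(b)] $T$ resists $A\sqcup B$ iff it resists both $A$ and $B$.
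\item[(c)] If $T$ escapes $A\sqcup B$, it escapes both $A$ and $B$.
\end{enumerate}
\end{lemma}
\proof
In (a), $A\sqcup T=\Cn(A)$. The `only if' part of (b) follows from
Lemma~\ref{le:basic}(c), and the `if' part from Lemma~\ref{le:basic}(d) applied
to $A\sqcup T$ and $B\sqcup T$. For (c), use (b) and the fact that a theory
that includes $A$ or $B$ includes $A\sqcup B$.
\QED

The set $\cG$ of {\em grounded} theories is the smallest set that contains
every theory $T$ with the following property:
\begin{quote}
whenever $T$ resists $A$ but does not resist $B$, some $S\in\cG$ includes $B$
and escapes $A$.
\end{quote}
This is a monotone inductive definition, phrased in terms of $\cC$ alone. Its
stage $\cG_\alpha$ consists of those $T$ for which $S$ can always be found in
$\bigcup_{\beta<\alpha}\cG_\beta$. The {\em rank} of a grounded theory is the
first ordinal stage at which it appears. The missing condition is
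\[
{\bf (G)}\qquad\mbox{the grounded theories form a base.}
\]

For completeness, assume (G). Take $\cM=\cG$, with membership as satisfaction.
We replace~(\ref{eq:can}) by a different function. Call $K\subseteq\cL$ a
{\em certificate} for $T$ in $X$ if $T$ resists $K$ and no member of $X$ of
rank lower than that of $T$ escapes $K$. Put
\[
f(X)=\{T\in X: T\mbox{ has a certificate in }X\}.
\]
Contraction and Coherence are clear. If $K$ is a certificate for $T$ in $X$ and
$K'$ is one in $Y$, then $K\sqcup K'$ is one in $X\cup Y$, by
Lemma~\ref{le:resist}(b,c). This is Expansion.

For full Local Monotonicity, let $f(Y)\subseteq X\subseteq Y$ and let
$T\in f(X)$ have the certificate $K$ in $X$. Suppose that $K$ is not a
certificate for $T$ in $Y$. Among the members of $Y$ that escape $K$, choose
$S$ of least rank. Its rank is lower than that of $T$. Now $S$ resists $K$, so
by minimality $K$ is a certificate for $S$ in $Y$. Hence
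$S\in f(Y)\subseteq X$, contrary to the choice of $K$. Thus $T\in f(Y)$.

The definition of rank gives
\begin{equation}\label{eq:cert}
T\in f(X),\ \wh B\subseteq X\ \Rightarrow\ T\mbox{ resists }B.
\end{equation}
Indeed, if $T$ does not resist $B$, then every $K$ that $T$ resists is escaped
by a member of $\wh B$ of lower rank. Conversely, if $T\in\wh B$ resists $B$,
then $B$ is a certificate for $T$ in $\wh B$. By Lemma~\ref{le:resist}(a) we
get $f(\wh B)=\Mod(\cC(B))$. So $f$ preserves definability, and the structure
defines $\cC$ by (G) and Lemma~\ref{le:basic}(e). Lastly, let
$T\in f(\wh A\cup\wh B)$. By~(\ref{eq:cert}), $T$ resists $A$ and $B$, hence
also $A\sqcup B$, which it includes. So
$T\in f(\Mod(A\sqcup B))=f(\cl(\wh A\cup\wh B))$. This is Weak Closure.

The soundness of (G) rests on two lemmas. Call a structure {\em reduced} if
the sets $\ov m$, $m\in\cM$, form a base and $f(X)\neq\emptyset$ whenever
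$X\neq\emptyset$.

\begin{lemma}\label{le:red}
Suppose a structure satisfies full Local Monotonicity. Its restriction to
$\cM^*=\bigcup_Af(\wh A)$ is a reduced structure that defines the same
operation. The restriction inherits full Local Monotonicity, and each of
Expansion, Closure and Weak Closure that holds in the original structure.
\end{lemma}
\proof
Contraction, Coherence, full Local Monotonicity and Expansion pass to any set
of models. If $Y$ is a union of definable sets, Coherence gives
$f(Y)\subseteq\cM^*$, and therefore $f(Y\cap\cM^*)=f(Y)$. So the restriction
preserves definability and defines $\cC$.

The new closure of $X\subseteq\cM^*$ is $\cl(X)\cap\cM^*$, on which $f$ takes
the value $f(\cl(X))$. So Closure is inherited. For Weak Closure, let
$X=Y\cap\cM^*$ with $Y=\wh A\cup\wh B$. Then $f(X)=f(Y)\subseteq f(\cl(Y))$.
Since $X\subseteq\cl(X)\cap\cM^*\subseteq\cl(Y)$, Coherence gives
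$f(X)\subseteq f(\cl(X)\cap\cM^*)$.

The sets $\ov m$, $m\in\cM^*$, form a base by~(\ref{eq:base}). If
$m\in X\subseteq\cM^*$, then $m\in f(\{m\})$ by Coherence, so $f(X)=\emptyset$
would contradict Local Monotonicity.
\QED

\begin{lemma}\label{le:key}
Suppose a structure satisfies full Local Monotonicity and Expansion. If
$m\in f(X)$, $m\in f(U\cup\{m\})$ and $m\notin f(V\cup\{m\})$, then there is
$n\in V\setminus(U\cup X)$ such that $n\in f(U\cup\{n\})$.
\end{lemma}
\proof
By Expansion, $m\in f(U\cup X)$. By Coherence, $m\notin f(U\cup V\cup X)$.
By Local Monotonicity, $f(U\cup V\cup X)$ therefore has a member $n$ outside
$U\cup X$. Then $n\in V$, and $n\in f(U\cup\{n\})$ by Coherence.
\QED

Let $\cC$ be defined by a structure with full Local Monotonicity, Expansion
and Weak Closure. It has the five properties and (E) by Theorem~\ref{th:E}.
We may assume that the structure is reduced. Then
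\begin{equation}\label{eq:res}
\ov m\mbox{ resists }A\quad\mbox{iff}\quad m\in f(\wh A\cup\{m\}).
\end{equation}
To see this, put $T=\ov m$ and $Y=\wh A\cup\wh T$. By Lemma~\ref{le:basic}(e),
$\ov Y=A\sqcup T$, so the left side of~(\ref{eq:res}) says that
$m\in f(\cl(Y))$. This implies the right side by Coherence. Conversely,
$m\in\wh T=f(\wh T)$, so the right side implies $m\in f(Y)$ by Expansion, and
then $m\in f(\cl(Y))$ by Weak Closure.

Let $X$ be the set of models $m$ for which $\ov m$ is not grounded. Suppose
$X\neq\emptyset$ and choose $m\in f(X)$. Let $\ov m$ resist $A$ but not $B$.
By~(\ref{eq:res}), Lemma~\ref{le:key} applies with $U=\wh A$ and $V=\wh B$.
It gives a model $n$ such that $\ov n$ includes $B$ and escapes $A$. Since
$n\notin X$, the theory $\ov n$ is grounded. As $A$ and $B$ were arbitrary,
$\ov m$ is grounded, a contradiction. So every $\ov m$ is grounded, and (G)
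holds.

When there are only finitely many theories, the induction can be replaced by a
single rule:
\[
{\bf (G_0)}\quad\mbox{if no theory that includes $B$ escapes $A$, then }
\cC(A\sqcup B)\subseteq\cC(A).
\]
First assume (G) and the hypothesis of (G$_0$). A grounded theory
$T\supseteq\cC(A)$ resists $A$, and so, being grounded, it must resist $B$.
By Lemma~\ref{le:resist}(a,b), $\cC(A\sqcup B)\subseteq T$. Intersecting over
all such $T$ gives the conclusion of (G$_0$).

Conversely, assume (G$_0$) and that there are finitely many theories, hence
finitely many $\Cn$-closed sets. Each theory $T$ resists itself. By
Lemma~\ref{le:resist}(b) there is thus a least $\Cn$-closed set $K_T$ that $T$
resists, and $K_T\subseteq T$. We show that $T$ is grounded by induction on
$K_T$ with respect to inclusion. Let $T$ resist $A$ but not $B$. Some theory
$S\supseteq B$ escapes $K_T$. Otherwise
$\cC(K_T\sqcup B)\subseteq\cC(K_T)\subseteq T$, and $T$ would resist $B$ by
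Lemma~\ref{le:resist}(a,b). As $K_T=K_T\sqcup A$, the theory $S$ escapes $A$.
Also $K_S\subseteq K_T$, and the inclusion is proper because $K_S\subseteq S$
while $K_T\not\subseteq S$. So $S$ is grounded by the induction hypothesis, as
required. The outcome is the following characterization.

\begin{theorem}\label{th:G}
An operation is defined by a structure that satisfies full Local Monotonicity,
Expansion and Weak Closure iff it has the five properties, (E) and (G).
If there are finitely many theories, (G) may be replaced by (G$_0$).
\end{theorem}

\bigskip
If Closure is required of all sets, Coherence forces
$f(X)=X\cap f(\cl(X))$, and only the set of models remains to be chosen. The
appropriate condition is:
\begin{quote}
{\bf (L)}\quad There is a base $\cB$ such that, for all $A\subseteq\cL$ and
$\cX\subseteq\cB$, with $D=\Cn(A)\cap\bigcap\cX$: if no member of $\cX$
includes $\cC(D)$, then $\cC(D)\subseteq\cC(A)$.
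\end{quote}
Given the five properties, (E) and such a base, use~(\ref{eq:can}). Only full
Local Monotonicity remains to be checked. If $f(Y)\subseteq X\subseteq Y$,
apply (L) to $A=\ov X$ and $\cX=Y\setminus X$. Here $D=\ov Y$, and no member
of $\cX$ includes $\cC(D)$. So $\cC(\ov Y)\subseteq\cC(\ov X)$, whence
$f(X)\subseteq f(Y)$.

Conversely, take a reduced structure with full Local Monotonicity and Closure,
and let $\cB=\{\ov m:m\in\cM\}$. Given $A$ and $\cX$, put
$Y=\wh A\cup\{m:\ov m\in\cX\}$. Then $\ov Y=D$, and Closure gives
$f(Y)\subseteq\Mod(\cC(D))$. If no member of $\cX$ includes $\cC(D)$, it
follows that $f(Y)\subseteq\wh A\subseteq Y$. Hence
$f(\wh A)\subseteq f(Y)\subseteq\Mod(\cC(D))$ and $\cC(D)\subseteq\cC(A)$.

Call a theory {\em irreducible} if it is not the intersection of the theories
that properly include it. Irreducible theories belong to every base. If $\Cn$
is compact, they form a base, by the usual Lindenbaum argument. Indeed, if $T$
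is a theory and $a\notin T$, take a maximal $\Cn$-closed $S\supseteq T$ that
omits $a$. It is a theory by Lemma~\ref{le:basic}(b), and all larger theories
contain $a$. Since the requirement in (L) passes to smaller bases, we obtain:

\begin{theorem}\label{th:L}
An operation is defined by a structure that satisfies full Local Monotonicity,
Expansion and Closure iff it has the five properties, (E) and (L). If $\Cn$ is
compact, the base in (L) may be taken to be the set of irreducible theories.
\end{theorem}

Without compactness we have not eliminated the quantifier over bases in (L).
Closure is in any case a severe requirement in the presence of full Local
Monotonicity, as a topological example shows. Given a compact zero-dimensional
Hausdorff space $\Omega$, take the clopen sets as formulas and the points as
models, a point satisfying the sets that contain it. The definable sets are
the closed sets, so Weak Closure is automatic. Write $[K]$ for the set of
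clopen supersets of $K$.

Let $\Omega=\omega+1$, and let $f(X)$ be $\{\omega\}$ if $\omega\in X$ and $X$
otherwise. This structure satisfies the conditions of Theorem~\ref{th:G}. The
theories $[\{n\}]$, $n<\omega$, are irreducible. Let $\cX$ consist of them and
let $A=[\{0\}]$. Then $D=\{\Omega\}$, and $\cC(D)=[\{\omega\}]$ is included
neither in a member of $\cX$ nor in $\cC(A)=[\{0\}]$. So (L) fails.

\bigskip
We now drop the closure condition altogether and keep full Local Monotonicity.
The example that follows Theorem~\ref{th:E} shows that (E) is lost. As is
customary for preferential models~\cite{KLM,Sch}, we shall use several copies
of each theory. Each copy carries finitely many constraints, somewhat as in
the bouquet constructions for provability logic~\cite{AFD}.

Let $\cC$ have the five properties. A {\em position} is a pair $(T,\cZ)$, where
$T$ is a theory and $\cZ$ is a finite family of sets of formulas, none of which
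is included in $T$. A family $\cA$ is {\em safe} for $T$ if it is finite and
$\cC(A)\subseteq T$ for every $A\in\cA$. The set of {\em founded} positions is
the smallest set that contains every position $(T,\cZ)$ with the following
property:
\begin{quote}
whenever $\cA$ is safe for $T$, $B\subseteq T$ and $\cC(B)\not\subseteq T$,
there is a founded position $(S,\cZ\cup\cA)$ with $B\subseteq S$.
\end{quote}
Ranks are assigned by the stages of the induction, as before. The condition is
\[
{\bf (F)}\qquad\mbox{the theories $T$ for which $(T,\emptyset)$ is founded form
a base.}
\]

Assume (F). Take the founded positions as models, and let $(T,\cZ)\models a$
mean $a\in T$. A {\em certificate} for $x=(T,\cZ)$ in $X$ is now a family
$\cA$, safe for $T$, such that no $(S,\cZ')\in X$ of rank lower than that of
$x$ has $\cZ'\supseteq\cZ\cup\cA$. Let $f(X)$ consist of the members of $X$
that have a certificate in $X$. Contraction and Coherence are clear. Expansion
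follows by taking the union of two certificates.

Let $f(Y)\subseteq X\subseteq Y$, and let $x=(T,\cZ)\in f(X)$ have the
certificate $\cA$ in $X$. If $\cA$ is not a certificate for $x$ in $Y$, choose
$y=(S,\cZ')\in Y$ of least rank with $\cZ'\supseteq\cZ\cup\cA$. Its rank is
lower than that of $x$. By minimality the empty family is a certificate for
$y$ in $Y$. So $y\in f(Y)\subseteq X$, contrary to the choice of $\cA$. This
proves full Local Monotonicity.

Now let $x=(T,\cZ)\in\wh B$. If $\cC(B)\subseteq T$, then $\{B\}$ is a
certificate for $x$ in $\wh B$, since no position $(S,\cZ')$ has both
$B\subseteq S$ and $B\in\cZ'$. If $\cC(B)\not\subseteq T$, the definition of
rank shows that $x$ has no certificate in $\wh B$. Thus
$f(\wh B)=\Mod(\cC(B))$. So $f$ preserves definability, and the structure
defines $\cC$ by (F) and Lemma~\ref{le:basic}(e).

For soundness, take a reduced structure with full Local Monotonicity and
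Expansion. For a finite family $\cZ$ put $U_{\cZ}=\bigcup_{Z\in\cZ}\wh Z$. Say
that $m$ {\em avoids} $\cZ$ if $m\notin U_{\cZ}$ and
$m\in f(U_{\cZ}\cup\{m\})$. In that case $(\ov m,\cZ)$ is a position, and we
claim that it is founded.

Let $X$ be the set of models for which the claim fails for some $\cZ$. If
$X\neq\emptyset$, choose $m\in f(X)$ and such a $\cZ$. Let $\cA$ be safe for
$\ov m$, and let $B\subseteq\ov m$ with $\cC(B)\not\subseteq\ov m$. Then
$m\in\wh B\setminus f(\wh B)$. Also $m\in f(\wh A)$ for each $A\in\cA$, so
finitely many uses of Expansion give $m\in f(U_{\cZ\cup\cA}\cup\{m\})$. By
Lemma~\ref{le:key}, some $n\in\wh B\setminus X$ avoids $\cZ\cup\cA$. Then
$(\ov n,\cZ\cup\cA)$ is founded and $B\subseteq\ov n$. Hence $(\ov m,\cZ)$ is
founded, a contradiction. The claim is proved. Since every model avoids the
empty family, (F) follows.

\begin{theorem}\label{th:F}
An operation is defined by a structure that satisfies full Local Monotonicity
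and Expansion iff it has the five properties and (F).
\end{theorem}

In view of Theorem~\ref{th:void}, one may ask whether (F) owes anything to
Expansion, or only reflects full Local Monotonicity. The answer depends on
finiteness.

Let $\cC$ be defined by a structure with full Local Monotonicity. For theories
$S,T$, write $S\prec T$ if $S=\cC(B)\not\subseteq T$ for some $B\subseteq T$.
We claim that, for $n\geq1$,
\begin{equation}\label{eq:chain}
T_n\prec\cdots\prec T_0,\ \ \cC(A)\subseteq T_0\ \ \Rightarrow\ \
A\not\subseteq T_n.
\end{equation}
Write $T_i=\cC(B_i)$ with $B_i\subseteq T_{i-1}$, and suppose $A\subseteq T_n$.
Put $B_{n+1}=A$ and $U=\bigcup_{i=1}^{n+1}\wh{B_i}$. For $1\leq i\leq n$,
Coherence gives
$f(U)\cap\wh{B_i}\subseteq\wh{T_i}\subseteq\wh{B_{i+1}}$. Hence
$f(U)\subseteq\wh A$, and so $f(\wh A)=f(U)$. It follows that
$\wh{T_0}\subseteq f(U)\cap\wh{B_1}\subseteq\wh{T_1}$.
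By~(\ref{eq:above}), $T_1\subseteq T_0$, contradicting $T_1\prec T_0$.

Taking $A=T_0$ in~(\ref{eq:chain}), we see that the transitive closure of
$\prec$ is a strict partial order. Among the theories that include $A$, those
that include $\cC(A)$ are minimal, by~(\ref{eq:chain}). The others lie above
$\cC(A)$. So, with the theories as models, the choice of minimal elements is a
structure that defines $\cC$ and satisfies Expansion. If there are finitely
many theories, every non-minimal member of a set lies above a minimal one, and
full Local Monotonicity holds as well.

In the infinite case Expansion does make a difference. Let $\Omega$ be the
ordinal space $\omega^2+1$, with its countable language of clopen sets. It
consists of disjoint sequences $R_0,R_1,\ldots$ of isolated points, their
respective limits $z_0,z_1,\ldots$, and a point at infinity. Put $h(X)=\omega$
if $X$ contains infinitely many $z_j$. Otherwise let $h(X)$ be the largest $j$
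such that $z_j\in X$ and $X\cap R_j$ is infinite, or $0$ if there is none.
Define
\[
g(X)=X\setminus\bigcup_{n<h(X)}R_n .
\]
The function $h$ is monotonic and $h(g(X))=h(X)$. So $g$ satisfies Coherence
and full Local Monotonicity. It preserves definability because the $R_n$ are
open. A closed set that meets $R_j$ in an infinite set contains $z_j$, so
\begin{equation}\label{eq:max}
h(X\cup Y)=\max(h(X),h(Y))\quad\mbox{for closed }X,Y.
\end{equation}
Thus $g$ satisfies Expansion on definable sets. By the proof of
Theorem~\ref{th:E}, the operation $\cC$ it defines has the five properties
and (E).

Suppose $\cC$ were defined by a structure $(\cM,\models,f)$ with full Local
Monotonicity and Expansion. We may take it to be reduced. Each $\ov m$ is a
theory, hence equal to $[K_m]$ for a closed set $K_m$ with $g(K_m)=K_m$. For
closed $K$ we have, using~(\ref{eq:dp}),
\[
m\in\Mod([K])\mbox{ iff }K_m\subseteq K,\qquad
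m\in f(\Mod([K]))\mbox{ iff }K_m\subseteq g(K).
\]
Let $X$ be the set of $m$ such that $K_m$ meets some $R_n$. It is not empty,
because the theory $[\{x\}]$, for $x\in R_0$, is an intersection of sets
$\ov m$. Choose $m\in f(X)$ and let $K_m$ meet $R_n$, so that $h(K_m)\leq n$.
Consider the closed sets $Z=K_m\cup\{z_{n+1}\}$ and $Y=Z\cup R_{n+1}$.
By~(\ref{eq:max}), $h(Z)=h(K_m)$ and $h(Y)=n+1$. Hence
\[
m\in f(\Mod([Z])),\qquad m\in\Mod([Y])\setminus f(\Mod([Y])).
\]
Expansion gives $m\in f(\Mod([Z])\cup X)$. But
$\Mod([Y])\subseteq\Mod([Z])\cup X$, and this contradicts Coherence.

\begin{theorem}\label{th:fin}
An operation that has finitely many theories and is defined by a structure
with full Local Monotonicity is also defined by a structure with full Local
Monotonicity and Expansion. Without the finiteness hypothesis this fails, even
for an operation on a countable language that satisfies (E).
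\end{theorem}

\bigskip
It remains to consider a language with a binary connective $\vee$. Call a
structure {\em disjunctive} if a model satisfies $a\vee b$ exactly when it
satisfies $a$ or $b$. As noted in~\cite{LehExp}, $\wh A\cup\wh B$ is then
defined by $\{a\vee b:a\in A,\ b\in B\}$, so Weak Closure holds. Lehmann's
second question is whether the five properties, (E) and the rules
\begin{gather}
\cC(A,a)\cap\cC(A,b)\subseteq\cC(A,a\vee b),\label{eq:orl}\\
a\in\cC(A)\mbox{ or }b\in\cC(A)\ \Rightarrow\ a\vee b\in\cC(A)\label{eq:orr}
\end{gather}
are enough to make the structure in his completeness theorem disjunctive.

Call a theory {\em prime} if it contains $a\vee b$ exactly when it contains
$a$ or $b$. By~(\ref{eq:base}), if a disjunctive structure defines $\cC$, then
the prime theories form a base. The rules do not ensure this. Our example
adapts the familiar fact that an atomless complete Boolean algebra has no
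principal ultrafilter.

Let $\cL$ be the countable set of clopen subsets of the Cantor space, with
union as $\vee$. Let $\cC(A)$ be the set of clopen supersets of the interior
of $\bigcap A$. This operation satisfies Inclusion and Idempotence and is
monotonic. So $\cC=\Cn$, and the five properties and (E) hold.
Rule~(\ref{eq:orr}) is clear. If $U$ is the interior of $\bigcap A$, then
$\cC(A,a)=[U\cap a]$, which gives~(\ref{eq:orl}). Every theory other than
$\cL$ is $[U]$ for some nonempty open $U$. Some clopen set $a$ separates two
points of $U$. Then $[U]$ contains the union of $a$ and its complement, but
contains neither of them. So $\cL$ is the only prime theory, whereas
$\cC(\emptyset)\neq\cL$.

For full Local Monotonicity, even compactness does not help. The operation on
$\omega^2+1$ used for Theorem~\ref{th:fin} satisfies (E) and comes from a
compact space in which all Boolean connectives are classical. Yet no structure
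with full Local Monotonicity and Expansion defines it.

The exact conditions are as follows. Define the {\em prime-grounded} theories
by the same induction as the grounded ones, with $T$ and $S$ ranging over
prime theories only.

\begin{theorem}\label{th:or}
Let $\cL$ be closed under $\vee$.
\begin{enumerate}
\item $\cC$ is defined by a disjunctive structure with restricted Local
Monotonicity and Expansion iff it has the five properties and (E), and its
prime theories form a base. The structure can then be chosen to satisfy
Closure.
\item $\cC$ is defined by a disjunctive structure with full Local Monotonicity
and Expansion iff it has the five properties and (E), and its prime-grounded
theories form a base.
\item For some countable $\cL$, there is a monotonic operation with the five
properties, (E), (\ref{eq:orl}) and (\ref{eq:orr}) that is defined by no
disjunctive structure.
\end{enumerate}
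\end{theorem}
\proof
In parts 1 and 2, Weak Closure is automatic, so the five properties and (E)
are necessary by Theorem~\ref{th:E}. In part~1, the base condition is
necessary by~(\ref{eq:base}). For sufficiency, use~(\ref{eq:can}) with the
prime theories as models.

In part~2, the reduced structure of Lemma~\ref{le:red} is still disjunctive.
All its theories $\ov m$ are prime, so the soundness argument for
Theorem~\ref{th:G} shows that they are prime-grounded. Conversely, the
completeness argument for that theorem uses only two facts about $\cG$: it is
a base, and the theories $S$ required for a member $T$ can be found in it at
lower rank. The argument therefore applies to the prime-grounded theories, and
it yields a disjunctive structure.

Part~3 is the example on the Cantor space.
\QED

\begin{thebibliography}{10}

\bibitem{AFD}
Juan P. Aguilera and David Fern\'andez-Duque.
Strong completeness of provability logic for ordinal spaces.
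{\em Journal of Symbolic Logic}, 82(2):608--628, 2017.

\bibitem{Bek}
Lev D. Beklemishev.
Path-independent choice and monotone G\"odel--L\"ob logic: a preliminary
report. arXiv:2612.44633, December 2026.

\bibitem{Freund}
Michael Freund.
Injective models and disjunctive relations.
{\em Journal of Logic and Computation}, 3(3):231--247, 1993.

\bibitem{GS}
Dov M. Gabbay and Karl Schlechta.
Cumulativity without closure of the domain under finite unions.
arXiv:0808.3077, 2008.

\bibitem{KLM}
Sarit Kraus, Daniel Lehmann, and Menachem Magidor.
Nonmonotonic reasoning, preferential models and cumulative logics.
{\em Artificial Intelligence}, 44(1--2):167--207, 1990.

\bibitem{LehSem}
Daniel Lehmann.
Nonmonotonic logics and semantics.
Technical Report TR-98-6, Hebrew University, 1998. Cited from the version
arXiv:cs/0202018.

\bibitem{LehExp}
Daniel Lehmann.
The logical meaning of Expansion.
Manuscript, 1999. arXiv:cs/0202033.

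\bibitem{Lind}
Sten Lindstr\"om.
A semantic approach to nonmonotonic reasoning: inference operations and
choice. Uppsala Prints and Preprints in Philosophy, no.~10, 1994.

\bibitem{Satoh}
Ken Satoh.
A probabilistic interpretation for lazy nonmonotonic reasoning.
In {\em Proceedings of AAAI-90}, pages 659--664, 1990.

\bibitem{Sch}
Karl Schlechta.
Some results on classical preferential models.
{\em Journal of Logic and Computation}, 2(6):675--686, 1992.

\end{thebibliography}
\end{document}
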